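\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{Unordered Runlength-Limited Codes and the Asymptotic Optimality of Constant Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies unordered codes, i.e., codes detecting all unidirectional errors, under runlength constraints. In the absence of constraints, an optimal unordered code is obtained by fixing the Hamming weight. For $(d,k)$-sequences it is determined, for all but finitely many pairs $(d,k)$, whether this remains true up to a factor tending to $1$ with the block length. It does for $d=0$ and every $k$, and for $d\in\{1,2\}$ and all sufficiently large $k$. It fails by at least a constant factor for $d\geqslant3$ and every $k$, and for several small pairs, including $(1,3)$, $(2,7)$, and $(2,10)$. For $k=\infty$, the factor by which long optimal codes exceed constant-weight codes is shown to be $(1+o(1))\sqrt d/(\ln d)^{3/2}$ as $d\to\infty$, and codes attaining it are described. In addition, for sequences with all runlengths in a set $L$, balanced codes are shown to be asymptotically optimal if $L$ is an interval. Among the sets that contain two consecutive integers and do not contain $1$, only intervals have this property.
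\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n many} storage and transmission systems, the errors affecting a block all have the same direction: only $1$'s turn into $0$'s, or only $0$'s into $1$'s. A code detects every such pattern if and only if it is \emph{unordered}, meaning that the support of no codeword contains the support of another \cite{bose+rao}. Constant-weight codes are unordered, and by Sperner's theorem \cite{sperner} no unordered code is larger than the best of them \cite{freiman}. This is one of the classical reasons for fixing the weight.

Recording systems usually require the stored sequences to be runlength-limited (RLL) as well \cite{immink}, and constant-weight RLL sequences have been studied in, e.g., \cite{kurmaev, kovacevic}. Kova\v{c}evi\'c and Vukobratovi\'c \cite{kov+vuk} analyzed them for an arbitrary set $L$ of allowed runlengths. They found the typical weight and number of runs, and showed that fixing either one costs $\frac12\log n+\OO(1)$ bits at block length $n$. We ask whether all of this price has to be paid when the goal is only an unordered code. \emph{Is constant weight still asymptotically optimal under a runlength constraint, and if not, how much can be gained?}

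The closest earlier work known to us concerns a single constraint. Cohen, Fachini, and K\"orner \cite{cfk} asked for the largest unordered set of sequences with no two adjacent $1$'s. Falgas-Ravry \cite{falgas} conjectured that constant weight is optimal there, and proved this up to a constant factor. Our two general bounds adapt the approach of Alekseev \cite{alekseev} and Engel \cite{engel} to direct powers of a fixed partial order, in which large antichains come from monotone functions of small variance and optimality is certified by a flow. Sets of constrained sequences are not direct powers, and most of our work goes into finding suitable functions and flows for them.

The general bounds are derived in Section~\ref{sec:bounds}. The main results, which concern $(d,k)$-sequences, are given in Section~\ref{sec:dk}. Apart from finitely many pairs $(d,k)$, constant weight turns out to be asymptotically optimal precisely when $d\leqslant2$. We identify fourteen exceptional pairs, and for $k=\infty$ we find the exact growth of the gain as $d\to\infty$. Finitely many pairs with $d\in\{1,2\}$, among them $(1,5)$ and $(1,7)$, are left undecided. In Section~\ref{sec:rll} we treat sequences in which the runs of both symbols are constrained. There the answer is different: constant weight is asymptotically optimal whenever the allowed runlengths form an interval.

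\subsection*{Notation}

For $\bs x,\bs y\in\{0,1\}^n$, we write $\bs x<\bs y$ if $\bs x\neq\bs y$ and $x_i\leqslant y_i$ for all $i$. The Hamming weight of $\bs x$ is $\wt(\bs x)$. For $\bs X\subseteq\{0,1\}^n$, $U(\bs X)$ is the largest size of an unordered subset of $\bs X$, and $W(\bs X)\leqslant U(\bs X)$ is the largest size of a constant-weight subset. The relations $a_n\sim b_n$ and $a_n\gtrsim b_n$ mean that $\lim a_n/b_n=1$ and $\liminf a_n/b_n\geqslant1$, respectively. The supremum norm is denoted by $\|\cdot\|$. For random variables $Z_n$, we write $Z_n\leadsto\Nor(v)$ if $\E Z_n^2=\OO(n)$ and $Z_n/\sqrt n$ converges in distribution to the normal law of mean $0$ and variance $v$. A function on a finite set is regarded as a random variable under the uniform distribution.

\section{Bounds on Unordered Constrained Codes}
\label{sec:bounds}

Throughout the paper, $L\subseteq\N$ is a set containing two consecutive integers. As in \cite{kov+vuk}, $\bs S_L(n)$ denotes the set of binary sequences of length $n$ whose maximal runs all have lengths in $L$. Let $\bs C_L(n)$ be the set of sequences
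\begin{equation}
 0^{a_1-1}1\,0^{a_2-1}1\cdots0^{a_r-1}1,\quad a_i\in L,\quad \sum_{i=1}^ra_i=n .
\end{equation}
We identify such a sequence with the composition $(a_1,\ldots,a_r)$ of $n$. Its weight is $r$, and $\bs x<\bs y$ means that $\bs y$ is obtained by splitting some parts of $\bs x$. The cardinalities of the two sets satisfy $S_L(n)=2C_L(n)$.

\begin{remark}
\textnormal{For $L=\{d+1,\ldots,k+1\}$, the elements of $\bs C_L(n)$ are the $(d,k)$-sequences, with the boundary convention of \cite{kovacevic}. If $k=\infty$, dropping the first $d$ and the last $d+1$ symbols gives all sequences of length $n-2d-1$ having at least $d$ zeros between any two ones. The case $d=1$ of the latter is the one considered in \cite{cfk, falgas}.}
\end{remark}

\subsection{Probabilistic Description}

Let $\lambda\in(0,1)$ satisfy $\sum_{a\in L}\lambda^a=1$. Let $A,A_1,A_2,\ldots$ be independent random variables with the maxentropic distribution $\PP(A=a)=\lambda^a$, $a\in L$ \cite{zehavi+wolf}, and denote their mean by $\mu$ and their variance by $\nu^2$. Thus $1/\mu$ is the typical relative number of runs $\rho^\star$ of \cite{kov+vuk}. Put
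\[
 T_i=A_1+\cdots+A_i,\qquad R=\min\{i:T_i\geqslant n\},
\]
and let $H_n$ be the event $T_R=n$. Given $H_n$, the composition $(A_1,\ldots,A_R)$ is uniform on $\bs C_L(n)$. By the renewal theorem \cite{feller}, $\PP(H_n)=\lambda^nC_L(n)\to1/\mu$. We need the following standard form of the central limit theorem.

\begin{lemma}
\label{lem:clt}
Let $\xi_i=\xi(A_i,\ldots,A_{i+j-1})$ have mean zero and finite variance, and let $V=\lim_{m}\frac1m\E(\xi_1+\cdots+\xi_m)^2$. Then, given $H_n$, we have $\sum_{i\leqslant R}\xi_i\leadsto\Nor(V/\mu)$. For $j=1$, the same is true of $\sum_{i\leqslant R}(-1)^i\xi_i$.
\end{lemma}
\begin{IEEEproof}
Splitting the indices according to their residues modulo $j$ and applying Doob's inequality, we get
\begin{equation}
\label{eq:doob}
 \E\max_{m\leqslant M}(\xi_1+\cdots+\xi_m)^2=\OO(M).
\end{equation}
Since $R\leqslant n$ and $\PP(H_n)\to1/\mu$, this bounds the second moment. Now let $m=\lfloor n/\mu-n^{2/3}\rfloor$. With probability tending to $1$ we have $m\leqslant R\leqslant m+2n^{2/3}$, so by \eqref{eq:doob} we may replace $R$ by $m$. The central limit theorem for finitely dependent stationary sequences \cite{hoeffding+robbins} gives the stated limit for $n^{-1/2}\sum_{i\leqslant m}\xi_i$ without conditioning. Since $n-T_{m+j}\to\infty$ in probability, $\PP(H_n\mid A_1,\ldots,A_{m+j})$ tends to $1/\mu$ in mean. Hence conditioning on $H_n$ does not change the limit. For the alternating sum, use the same argument and group the terms in pairs.
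\end{IEEEproof}

We call a function $G$ on compositions a \emph{local statistic} with kernel $\psi$ if $\psi$ is a bounded function on $L^j$ and, uniformly,
\[
 G(a_1,\ldots,a_r)=\sum_{i=1}^{r-j+1}\psi(a_i,\ldots,a_{i+j-1})+\OO(1).
\]
Write $\E\psi=\E\psi(A_1,\ldots,A_j)$, and let $V(\psi)$ be the value of $V$ for $\xi=\psi-A_1\E\psi/\mu$. By Lemma~\ref{lem:clt}, on $\bs C_L(n)$,
\begin{equation}
\label{eq:local}
 G-n\,\E\psi/\mu\leadsto\Nor\big(V(\psi)/\mu\big).
\end{equation}
The weight has kernel $1$, and $V(1)=\nu^2/\mu^2$. Expanding the variance gives
\begin{align}
 V(1+\epsilon\psi)&=V(1)+2\epsilon B(\psi)+\epsilon^2V(\psi),\label{eq:expand}\\
 B(\psi)&=\E\Big[\psi\sum_{i=1}^j\Big(1-\frac{A_i}{\mu}\Big)\Big]+\frac{\nu^2}{\mu^2}\E\psi.\label{eq:B}
\end{align}

Gnedenko's local limit theorem \cite{petrov} states that, as $r\to\infty$, uniformly in $n$,
\begin{equation}
\label{eq:llt}
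 \PP(T_r=n)=\frac{\exp\!\big(-\frac{(n-r\mu)^2}{2\nu^2r}\big)+o(1)}{\sqrt{2\pi\nu^2r}} .
\end{equation}
There are $\lambda^{-n}\PP(T_r=n)$ sequences of weight $r$ in $\bs C_L(n)$. By Chebyshev's inequality, those with $|r-n/\mu|>n^{0.8}$ form a fraction $\OO(n^{-0.6})$ of the set. Therefore,
\begin{equation}
\label{eq:W}
 W(\bs C_L(n))\sim\frac{C_L(n)}{\sqrt{2\pi n\nu^2/\mu^3}} .
\end{equation}

\subsection{A Lower and an Upper Bound}

In this subsection, the sets $\bs X_n\subseteq\{0,1\}^n$ are arbitrary.

\begin{lemma}
\label{lem:lower}
Let $F$ be a real function on $\bs X_n$ with $F(\bs y)\geqslant F(\bs x)+1$ whenever $\bs x<\bs y$. If $F-c_n\leadsto\Nor(v)$ for some constants $c_n$ and $v>0$, then
$U(\bs X_n)\gtrsim|\bs X_n|/\sqrt{2\pi vn}$.
\end{lemma}
\begin{IEEEproof}
Every set on which $\lfloor F\rfloor$ is constant is unordered. At most $2\delta\sqrt n+2$ such sets cover the event $|F-c_n|\leqslant\delta\sqrt n$. Take the largest of them, let $n\to\infty$, and then let $\delta\to0$.
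\end{IEEEproof}

A \emph{flow} assigns a non-negative number to each pair $\bs x<\bs y$ in $\bs X_n$. Let $\Phi^-(\bs x)$ be its total over the pairs whose larger element is $\bs x$, and $\Phi^+(\bs x)$ its total over the pairs whose smaller element is $\bs x$.

\begin{lemma}
\label{lem:upper}
Suppose that $\Phi^--\Phi^+\leadsto\Nor(v)$ and that $\E(\Phi^--\tau n)^2=\OO(n)$, where $\tau>0$. Then
\begin{equation}
 \limsup_{n\to\infty}\frac{U(\bs X_n)\sqrt{2\pi n}}{|\bs X_n|}\leqslant\frac{\sqrt v}{\tau}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\bs D\subseteq\bs X_n$ be unordered, and let $\bs D'$ consist of $\bs D$ and all elements of $\bs X_n$ lying above an element of $\bs D$. The sum of $\Phi^--\Phi^+$ over $\bs D'$ is the total flow on the pairs $\bs x<\bs y$ with $\bs x\notin\bs D'$, $\bs y\in\bs D'$. Every pair with $\bs y\in\bs D$ is of this kind. Hence,
\[
 \sum_{\bs y\in\bs D}\Phi^-(\bs y)\leqslant|\bs X_n|\;\E\max\{\Phi^--\Phi^+,0\}.
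\]
By uniform integrability, the expectation is $\sqrt{vn/(2\pi)}+o(\sqrt n)$. For fixed $\delta\in(0,\tau)$, only $\OO(|\bs X_n|/n)$ sequences have $\Phi^-<(\tau-\delta)n$. Discard them from $\bs D$, divide by $(\tau-\delta)n$, and let $n\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\section{Unordered $(d,k)$-Codes}
\label{sec:dk}

In this section $\ell=d+1$, $K=k+1$, $L=\{\ell,\ldots,K\}$, and
\begin{equation}
 \Gamma_{d,k}(n)=\frac{U(\bs C_L(n))}{W(\bs C_L(n))}.
\end{equation}

\begin{theorem}
\label{thm:main}
There is a constant $k_0$ such that the following holds for all $0\leqslant d<k\leqslant\infty$.
\begin{itemize}
\item[\textnormal{(a)}] $\lim_{n\to\infty}\Gamma_{d,k}(n)=1$ if $d=0$, or if $d\in\{1,2\}$ and $k_0\leqslant k\leqslant\infty$.
\item[\textnormal{(b)}] $\liminf_{n\to\infty}\Gamma_{d,k}(n)>1$ if $d\geqslant3$, or if $d=2$ and $k\leqslant12$, or if $d=1$ and $k\in\{2,3,4,6\}$.
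\end{itemize}
\end{theorem}

We do not compute a value of $k_0$. Part (b) is proved in Section~\ref{sec:sub}, and part (a) in Sections~\ref{sec:cond}--\ref{sec:d12}.

For fixed $\ell$, the number $\lambda$ decreases as $K$ grows. The distribution function of $A$ therefore decreases pointwise, and $\mu$ increases. As $K\to\infty$, these two quantities tend to their values at $K=\infty$, which we denote by $p$ and $\mu_\infty$:
\begin{equation}
\label{eq:p}
 p^\ell=1-p,\qquad \mu_\infty=\ell+\frac{p}{1-p}.
\end{equation}

\subsection{Codes Larger Than Constant-Weight Codes}
\label{sec:sub}

Suppose that a local statistic $G$ with kernel $\psi$ never decreases when a part is split, and that $B(\psi)<0$. For small $\epsilon>0$, Lemma~\ref{lem:lower} applies to $F=\wt+\epsilon G$, and $0<V(1+\epsilon\psi)<V(1)$ by \eqref{eq:expand}. Comparison with \eqref{eq:W} then gives $\liminf\Gamma_{d,k}(n)>1$. So it suffices to exhibit such a statistic.

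\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Assume first that
\begin{equation}
\label{eq:crit}
 \mu<2\ell-1,\qquad\text{i.e.,}\qquad\rho^\star>\frac1{2d+1}.
\end{equation}
Then $c=\min\{K,2\ell-1\}$ exceeds $\mu$, and a part equal to $c$ cannot be split. Let $G$ count the indices $i$ with $a_i=\cdots=a_{i+j-1}=c$. Splitting never decreases $G$, and
\[
 B(\psi)=\lambda^{cj}\Big(j\Big(1-\frac c\mu\Big)+\frac{\nu^2}{\mu^2}\Big)
\]
is negative for large $j$.

We next verify \eqref{eq:crit} for all the listed pairs except $(1,6)$. For $\ell\geqslant4$ we have $(1-1/\ell)^\ell\geqslant(3/4)^4>1/\ell$. Thus $p<1-1/\ell$ by \eqref{eq:p}, and $\mu\leqslant\mu_\infty<2\ell-1$.

For finite $L$, the distribution on $L$ proportional to $x^a$ has mean
\begin{equation}
\label{eq:mean}
 \ell+\frac{x}{1-x}-\frac{|L|x^{|L|}}{1-x^{|L|}},
\end{equation}
which increases with $x$ and equals $\mu$ at $x=\lambda$. For $(d,k)=(1,4)$ we have $\lambda<0.655$, so $\mu<2.997$. For $(d,k)=(2,12)$ we have $\lambda<0.6845$, so $\mu<4.997$. Smaller values of $k$ follow by monotonicity.

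The pair $(1,6)$ requires a different statistic. Here $\lambda>0.628$, so $\mu>3.29$ by \eqref{eq:mean}. Let $\mu'$ be twice the value of $\mu$ for the set $\{1,2,3\}$. For that set $\lambda<0.544$, so $\mu'<3.24$. By \eqref{eq:local}, a uniform composition of a large even number $N$ into parts $2,4,6$ has on average $N/\mu'+o(N)$ parts.

Fix a large $N$. Call an interval $[t,t+N]$ \emph{pure} if all the partial sums $0,a_1,a_1+a_2,\ldots$ lying in it have the same parity. Let $G$ count the pure intervals with $0\leqslant t\leqslant n-N$. Splitting never increases $G$. Moreover, $G$ is a local statistic with $j=N+1$, whose kernel $\psi$ counts the pure intervals with $0\leqslant t<a_1$.

For fixed $t$, consider the event that $t<A_1$ and $[t,t+N]$ is pure. It is determined by $A_1,\ldots,A_J$, where $J$ is the first index with $T_J>t+N$. In its contribution to the first term of \eqref{eq:B}, the summands with $i>J$ therefore have mean zero, and the others add up to $J-N/\mu+\OO(1)$. Given this event and the values of $A_1$, $T_{J-1}$, $A_J$, the composition $(A_2,\ldots,A_{J-1})$ is uniform among the compositions of $T_{J-1}-A_1=N+\OO(1)$ into parts $2,4,6$. The conditional mean of the sum is thus $N(1/\mu'-1/\mu)+o(N)$. It follows that $B(\psi)>0$ for large $N$, and $-G$ is the required statistic.
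\end{IEEEproof}

\subsection{A Sufficient Condition for Optimality}
\label{sec:cond}

By an \emph{array} we mean a bounded function $\phi$ on $L^2$ that vanishes when $a+b>K$. Put
\begin{equation}
\begin{aligned}
 \bar\phi(a)&=\sum_{b\in L}\lambda^b\phi(a,b),\\
 \partial\phi(m)&=\bar\phi(m)-\sum_{a+b=m}\phi(a,b),\qquad m\in L.
\end{aligned}
\end{equation}
A function $g$ on $L$ is \emph{centered} if $\E g(A)=0$. Since $\lambda^a\lambda^b=\lambda^{a+b}$, the function $\partial\phi$ is always centered.

We use flows in which the value assigned to a splitting depends on all the parts preceding it. This allows the imbalance left at one part to be corrected at the next.

\begin{proposition}
\label{prop:flow}
Suppose that to every finite word $\bs u$ over $L$ one can assign an array $\phi_{\bs u}\geqslant0$, with $\sup_{\bs u}\|\phi_{\bs u}\|<\infty$, so that
\begin{equation}
\label{eq:balance}
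 \partial\phi_{\bs u}(m)=\mu-m+e_{\bs u}(m),\qquad m\in L,
\end{equation}
where $e_{\bs u}=0$ for the empty word and
\begin{equation}
\label{eq:carry}
 e_{\bs ua}(b)=\bar\phi_{\bs u}(a)-\phi_{\bs u}(a,b).
\end{equation}
Then $\Gamma_{d,k}(n)\to1$.
\end{proposition}
\begin{IEEEproof}
Assign the value $\phi_{\bs u}(a,b)$ to each pair $(\bs u,a+b,\bs u')<(\bs u,a,b,\bs u')$ in $\bs C_L(n)$, and zero to all other pairs. For $\bs x=(a_1,\ldots,a_r)$, let $\phi_i$ be the array of the word $(a_1,\ldots,a_{i-1})$. Then
\begin{align*}
 \Phi^-(\bs x)&=\sum_{i<r}\phi_i(a_i,a_{i+1}),\\
 \Phi^+(\bs x)&=\sum_{i\leqslant r}\big(\bar\phi_i(a_i)-\partial\phi_i(a_i)\big).
\end{align*}
Substituting \eqref{eq:balance} and \eqref{eq:carry} and cancelling, we obtain
\begin{equation}
 \Phi^--\Phi^+=\mu r-n-\bar\phi_r(a_r)\leadsto\Nor(\nu^2/\mu).
\end{equation}

It remains to show that $\Phi^-$ is concentrated. The quantities
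\[
 D_{\bs u}=-\E\big[A\,\partial\phi_{\bs u}(A)\big]=\sum_{a,b}\lambda^{a+b}\,b\,\phi_{\bs u}(a,b)
\]
are uniformly bounded. By \eqref{eq:balance} and \eqref{eq:carry},
\[
 D_{\bs ua}=\nu^2-\mu\bar\phi_{\bs u}(a)+\sum_b\lambda^b\,b\,\phi_{\bs u}(a,b),
\]
and hence $\E D_{\bs uA}=\nu^2-\mu\E\bar\phi_{\bs u}(A)+D_{\bs u}$. With $\bs u_i=(A_1,\ldots,A_{i-1})$, define
\[
 Y_i=\mu\phi_{\bs u_i}(A_i,A_{i+1})-\nu^2+D_{\bs u_{i+1}}-D_{\bs u_i}.
\]
These variables are uniformly bounded, $Y_i$ is a function of $\bs u_{i+2}$, and $\E[Y_i\mid\bs u_i]=0$. Thus the even-indexed and the odd-indexed $Y_i$ form two martingale difference sequences, and \eqref{eq:doob} holds for the $Y_i$. On the event $H_n$,
\[
 \mu\Phi^-=\nu^2R+\sum_{i<R}Y_i+\OO(1).
\]
Together with \eqref{eq:local} for the weight, this gives $\E(\Phi^--\tau n)^2=\OO(n)$ on $\bs C_L(n)$, with $\tau=\nu^2/\mu^2$. The bound in Lemma~\ref{lem:upper} is then $\mu^{3/2}/\nu$, which matches \eqref{eq:W}.
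\end{IEEEproof}

\begin{example}[Unconstrained case]
\textnormal{For $L=\N$ we have $\mu=2$. The array $\phi\equiv1$ satisfies $\partial\phi(m)=2-m$ and makes \eqref{eq:carry} vanish. This proves Theorem~\ref{thm:main}(a) for $(d,k)=(0,\infty)$.}
\end{example}

\subsection{The Case $d=0$}

Let $L=\{1,\ldots,K\}$ with $K<\infty$, and recall that $\mu\leqslant2$. Define
\begin{equation}
\label{eq:y}
\begin{aligned}
 y_i&=i, &&1\leqslant i\leqslant K,\\
 y_{K+i}&=\sum_{b=1}^K\lambda^by_{i+b-1}, &&i\geqslant1 .
\end{aligned}
\end{equation}
Each new term is a convex combination of the previous $K$ terms, so $1\leqslant y_i\leqslant\min\{i,K\}$. For $j\geqslant0$ and $1\leqslant m\leqslant K+1$, put
\[
 s_j(m)=\sum_{i=m}^K(y_{j+i+1}-i).
\]
Since $y_{K+1}=\mu$, we have $s_0(m)=\mu-m$ on $L$. Summation by parts gives
\[
 \E\big[s_{j+1}(A)-s_j(A)\big]=y_{j+K+2}-\sum_{b=1}^K\lambda^by_{j+b+1}=0,
\]
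so every $s_j$ is centered.

\begin{lemma}
\label{lem:sign}
For all $j\geqslant0$ and $2\leqslant m\leqslant K$, $s_j(m)\leqslant0$.
\end{lemma}
\begin{IEEEproof}
We show that every window sum $y_i+\cdots+y_{i+K-m}$ is at most $m+\cdots+K$. As functions of $i$, these sums obey the recurrence in \eqref{eq:y}, so it suffices to consider $i\leqslant K$. The claim is clear for $i\leqslant m$. For $m<i\leqslant K$, the window consists of the numbers $i,\ldots,K$ and $y_{K+1},\ldots,y_{K+i-m}$. By \eqref{eq:y},
\[
 y_{K+t}\leqslant t-1+\mu\leqslant t-1+m .
\]
The last $i-m$ numbers are therefore at most $m,\ldots,i-1$, respectively.
\end{IEEEproof}

If the word $\bs u$ ends in exactly $j$ parts equal to $1$, set
\[
 \phi_{\bs u}(1,b)=-s_j(b+1),\qquad\phi_{\bs u}(a,b)=0\ \text{ for }a\geqslant2 .
\]
These arrays are uniformly bounded, and non-negative by Lemma~\ref{lem:sign}. As $s_j$ is centered, $\bar\phi_{\bs u}(1)=s_j(1)$, and so $\partial\phi_{\bs u}=s_j$. This proves \eqref{eq:balance} for the words with $j=0$, which have $e_{\bs u}=0$. For a word $\bs u1$, condition \eqref{eq:balance} reads
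\[
 s_{j+1}(b)=\mu-b+s_j(1)+s_j(b+1).
\]
Both sides are centered functions of $b$, and both decrease by $y_{j+b+2}-b$ from $b$ to $b+1$, so they are equal. Proposition~\ref{prop:flow} now yields Theorem~\ref{thm:main}(a) for $d=0$.

\subsection{The Cases $d=1$ and $d=2$}
\label{sec:d12}

Let $\ell\in\{2,3\}$. For a function $h$ on $\{\ell,\ell+1,\ldots\}$, define
\[
 \Delta h(m)=h(m)-\sum_{a=\ell}^{m-\ell}h(a).
\]

\begin{lemma}
\label{lem:inf}
\textnormal{(a)} There is a bounded function $h_0$ with $\inf h_0>0$ and $\Delta h_0(m)=\mu_\infty-m$.

\textnormal{(b)} There is a constant $c_1$ such that every bounded $e$ with $\sum_{m\geqslant\ell}p^me(m)=0$ equals $\Delta h$ for some $h$ with $\|h\|\leqslant c_1\|e\|$.
\end{lemma}
\begin{IEEEproof}
On generating functions, $\Delta$ acts as multiplication by
\[
 \frac{1-z-z^\ell}{1-z}=\frac{(1-z/p)\,Q(z)}{1-z},
\]
where $Q(z)=1+pz$ for $\ell=2$ and $Q(z)=1+p^2z+pz^2$ for $\ell=3$. The zeros of $Q$ have modulus $p^{-1}$ and $p^{-1/2}$, respectively, so the coefficients of $1/Q$ are absolutely summable.

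(a) By \eqref{eq:p},
\[
 \sum_{m\geqslant\ell}(\mu_\infty-m)z^m=\frac{p}{1-p}\cdot\frac{z^\ell(1-z/p)}{(1-z)^2}.
\]
Hence $h_0(\ell+j)=\frac p{1-p}q_j$, where the $q_j$ are the coefficients of $1/((1-z)Q(z))$, and these are bounded. For $\ell=2$,
\[
 q_j=\frac{1-(-p)^{j+1}}{1+p}\geqslant1-p .
\]
For $\ell=3$, we have $q_0=1$, $q_1=1-p^2$, and $p^2Q(1)=1$. The numbers $x_j=q_j-p^2$ satisfy $x_j=-p^2x_{j-1}-px_{j-2}$, with $x_{-1}=x_{-2}=-p^2$. Each step of this recurrence multiplies the form $x_j^2+p^2x_jx_{j-1}+px_{j-1}^2$ by $p$, so the form equals $p^{j+3}$. Completing the square, we get $(1-p^3/4)x_j^2\leqslant p^{j+3}$. Since $p<0.69$, it follows that $|x_j|\leqslant0.9p^2$ for $j\geqslant2$, and hence $q_j\geqslant0.1p^2$.

(b) The coefficient of $z^a$ in $(1-z/p)^{-1}\sum_me(m)z^m$ is
\[
 \sum_{m\leqslant a}e(m)p^{m-a}=-\sum_{m>a}e(m)p^{m-a}.
\]
It vanishes for $a<\ell$ and is at most $\|e\|p/(1-p)$ in absolute value. Multiplying by $(1-z)/Q(z)$ gives $h$.
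\end{IEEEproof}

For $K=\infty$, the arrays $\phi_{\bs u}(a,b)=h_0(a)$ satisfy the conditions of Proposition~\ref{prop:flow} with all $e_{\bs u}=0$. For finite $K$ they must be cut off at $a+b=K$, which creates terms $e_{\bs u}$ that do not tend to zero in norm as $K\to\infty$. The next lemma absorbs such terms, using the fact that a long part can be split in many ways.

\begin{lemma}
\label{lem:corr}
There is a constant $c_2$ with the following property. If $4\ell\leqslant K<\infty$ and $g$ is centered with $|g(m)|\leqslant\gamma m$ on $L$, then $g=\partial\chi$ for an array $\chi$ that vanishes for $a>K/2$ and has $\|\chi\|\leqslant c_2\gamma$.
\end{lemma}
\begin{IEEEproof}
For $a+b\leqslant K$, first let $\chi(a,b)=f(a+b)$ if $a\leqslant b$, and $\chi(a,b)=0$ otherwise. For $m\geqslant2\ell$, the equation $\partial\chi(m)=g(m)$ becomes
\[
 \big(\lfloor m/2\rfloor-\ell+1\big)f(m)=\sum_{b=m}^{K-m}\lambda^bf(m+b)-g(m).
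\]
This determines $f(K),\ldots,f(2\ell)$ successively. The factor on the left is at least $\max\{1,m/(2\ell+1)\}$, so
$\|f\|\leqslant(1-\lambda^\ell)\|f\|+(2\ell+1)\gamma$.
As $\lambda\geqslant p$, we get $\|f\|=\OO(\gamma)$, uniformly in $K$.

The function $g-\partial\chi$ is now centered, supported on $\{\ell,\ldots,2\ell-1\}$, and of norm $\OO(\gamma)$. For $\ell<a<2\ell$, adding $t$ to $\chi(a,\ell)$ and subtracting it from $\chi(\ell,a)$ increases $\partial\chi(a)$ by $\lambda^\ell t$, and otherwise affects only $\partial\chi(\ell)$. Adjustments of size $\OO(\gamma)$ thus make $g-\partial\chi$ vanish at every $m\neq\ell$. Being centered, it then vanishes at $\ell$ too.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a) for large finite $k$]
Let $\alpha=\inf h_0$, $\beta=\|h_0\|$, $\delta=\alpha/(4c_1)$, and $M=\lfloor\sqrt K\rfloor$. Let $\mathcal E$ be the set of centered functions $e$ on $L$ with
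\[
 \|e\|\leqslant2\beta,\qquad|e(m)|\leqslant\delta\ \text{ for }m\leqslant M .
\]
We claim that, for large $K$ and every $e\in\mathcal E$, there is an array $\phi$ such that $0\leqslant\phi\leqslant2\beta$, $\partial\phi(m)=\mu-m+e(m)$, and $\bar\phi(a)-\phi(a,\cdot)\in\mathcal E$ for all $a\in L$. Since $0\in\mathcal E$, the arrays in Proposition~\ref{prop:flow} can then be chosen by induction on the length of $\bs u$. All the estimates below are for $K\to\infty$ and are uniform in $e\in\mathcal E$.

Let $\kappa=\sum_{m=\ell}^Mp^me(m)$. Since $e$ is bounded and centered, $\lambda\to p$, and $M\to\infty$, we have $\kappa=o(1)$. Define $e'(m)=e(m)-\kappa$ for $\ell\leqslant m\leqslant M$, and $e'(m)=-\kappa$ for all $m>M$. Then $\sum_mp^me'(m)=0$, and $\|e'\|\leqslant2\delta$ for large $K$. By Lemma~\ref{lem:inf}, there is a function $h$ with
\[
 \Delta h(m)=\mu_\infty-m+e'(m),\qquad\alpha/2\leqslant h\leqslant3\beta/2 .
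\]

Let $\phi^\circ(a,b)=h(a)$ if $a\leqslant K-M$ and $a+b\leqslant K$, and let $\phi^\circ(a,b)=0$ otherwise. The difference $\partial\phi^\circ(m)-\Delta h(m)$ equals $-h(m)\PP(A>K-m)=o(1)$ for $m\leqslant K-M$, and is $\OO(M)$ for $K-M<m\leqslant K$. Consequently, the centered function $g(m)=\mu-m+e(m)-\partial\phi^\circ(m)$ satisfies
\[
 g(m)=\begin{cases}
 o(1), & m\leqslant M,\\
 \OO(1), & M<m\leqslant K-M,\\
 \OO(M), & K-M<m\leqslant K .
 \end{cases}
\]
In all three ranges, $g(m)/m=o(1)$. Lemma~\ref{lem:corr} gives an array $\chi$ with $\partial\chi=g$ and $\|\chi\|=o(1)$. Put $\phi=\phi^\circ+\chi$.

The function $\partial\phi$ is as required. Since $\phi^\circ\geqslant\alpha/2$ on the support of $\chi$, we have $0\leqslant\phi\leqslant2\beta$ for large $K$. The centered function $\bar\phi(a)-\phi(a,\cdot)$ therefore has norm at most $2\beta$. It is zero if $a>K-M$. If $a\leqslant K-M$ and $b\leqslant M$, then both $\bar\phi(a)$ and $\phi(a,b)$ equal $h(a)+o(1)$, so they differ by at most $\delta$ for large $K$. This proves the claim.
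\end{IEEEproof}

\subsection{The Size of the Gain}

For $k=\infty$, the largest number of $1$'s that can be added to $\bs x=(a_1,\ldots,a_r)$ without violating the constraint is
\begin{equation}
 G(\bs x)=\sum_{i=1}^r\big(\lfloor a_i/\ell\rfloor-1\big).
\end{equation}
For large $d$, this is the right quantity to keep constant.

\begin{theorem}
\label{thm:gain}
As $d\to\infty$, both $\liminf_{n}\Gamma_{d,\infty}(n)$ and $\limsup_{n}\Gamma_{d,\infty}(n)$ equal
\begin{equation}
 (1+o(1))\frac{\sqrt d}{(\ln d)^{3/2}} .
\end{equation}
A gain of this size is attained by codes on which $G$ is constant.
\end{theorem}
\begin{IEEEproof}
Put $\eta=1-\lambda=\lambda^\ell$. Then $\eta\sim(\ln d)/d$, $\mu=\ell+\lambda/\eta\sim d$, and $\nu=\sqrt\lambda/\eta\leqslant\mu$. Therefore,
\begin{equation}
\label{eq:gain}
 \frac{\nu}{\mu\sqrt\eta}\sim\frac{\sqrt d}{(\ln d)^{3/2}} .
\end{equation}

Since $\lfloor(a+b)/\ell\rfloor\geqslant\lfloor a/\ell\rfloor+\lfloor b/\ell\rfloor$, every splitting decreases $G$ by at least $1$. The variable $Z=\lfloor A/\ell\rfloor-1$ satisfies $\PP(Z\geqslant i)=\eta^i$, so its mean and variance are both $\sim\eta$. Hence $\xi=Z-A\,\E Z/\mu$ has variance $V\sim\eta$. Lemma~\ref{lem:clt}, Lemma~\ref{lem:lower} with $F=-G$, and \eqref{eq:W} give $\liminf_n\Gamma_{d,\infty}(n)\geqslant\nu/(\mu\sqrt V)$. By \eqref{eq:gain}, this is the stated lower bound.

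For the upper bound, assign the value $\phi(a,b)=1/(a+b-2\ell+1)$ to every splitting of a part into $(a,b)$. Then $\Phi^-$ is the local statistic with kernel $\phi$, and $\Phi^+$ counts the parts of size at least $2\ell$. Both kernels have mean $\PP(A\geqslant2\ell)=\eta$, and
\[
 \E\phi^2=\sum_{i\geqslant0}\frac{\lambda^{2\ell+i}}{i+1}=\frac{\eta^2}{\lambda}\ln\frac1\eta=o(\eta).
\]
By \eqref{eq:local} and the triangle inequality for standard deviations, $\Phi^--\Phi^+\leadsto\Nor(V'/\mu)$, where
\[
 \sqrt{V'}\leqslant\sqrt\eta+\sqrt{3\,\E\phi^2}\sim\sqrt\eta .
\]
Lemma~\ref{lem:upper} applies with $\tau=\eta/\mu$. Together with \eqref{eq:W}, it gives $\limsup_n\Gamma_{d,\infty}(n)\leqslant\nu\sqrt{V'}/(\mu\eta)$, and \eqref{eq:gain} completes the proof.
\end{IEEEproof}

\section{Sequences with Constrained Runs of Both Symbols}
\label{sec:rll}

The sets $\bs S_L(n)$ and $\bs C_L(n)$ are described by the same compositions, but they are ordered differently. In $\bs S_L(n)$ one can pass to a larger sequence by moving the boundary between two runs, and the threshold in $d$ disappears.

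\begin{theorem}
\label{thm:rll}
Let $L\subseteq\N$ contain two consecutive integers.
\begin{itemize}
\item[\textnormal{(a)}] If $L$ is a finite or infinite interval, then the number of sequences of weight $\lfloor n/2\rfloor$ in $\bs S_L(n)$ is $\big(1-\OO(n^{-1/2})\big)U(\bs S_L(n))$.
\item[\textnormal{(b)}] If $L$ is not an interval and $1\notin L$, then
$\liminf_{n\to\infty}U(\bs S_L(n))/W(\bs S_L(n))>1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
A sequence with runlengths $a_1,\ldots,a_r$ has weight $\frac n2\pm\frac12\sum_i(-1)^ia_i$, the sign depending on its first symbol. Thus, by Lemma~\ref{lem:clt},
\begin{equation}
\label{eq:wtS}
 \wt-n/2\leadsto\Nor\big(\nu^2/(4\mu)\big).
\end{equation}

(a) Partition $\bs S_L(n)$ into classes according to the first symbol, the number of runs $r$, and the sums $m_i=a_{2i-1}+a_{2i}$, $i\leqslant r/2$. Within a class, the length of the run of $1$'s in the $i$'th pair ranges freely over $L\cap(m_i-L)$, an interval symmetric about $m_i/2$. The class is therefore a product of chains. By the theorem of de Bruijn, Tengbergen, and Kruyswijk \cite{debruijn}, no antichain in such a product is larger than its largest level.

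Let $P$ be the distribution of the weight in a class, and $P_{\max}$ its largest value. Let $b=a_r$ if $r$ is odd, and $b=0$ otherwise. Being a convolution of uniform distributions on intervals, $P$ is log-concave, and it is symmetric about $(n\pm b)/2$. We claim that
\begin{equation}
\label{eq:mode}
 P_{\max}-P(\lfloor n/2\rfloor)\leqslant2bP_{\max}^2 .
\end{equation}
Suppose that $\theta=P(\lfloor n/2\rfloor)/P_{\max}<1$, so that $b\geqslant1$. Let $w_0$ be the integer nearest to the center of symmetry, with ties resolved towards $\lfloor n/2\rfloor$. Then $P(w_0)=P_{\max}$, and $t=|w_0-\lfloor n/2\rfloor|\leqslant b$. The half-line from $w_0$ through $\lfloor n/2\rfloor$ carries at least half of the mass. On it, log-concavity gives $P\leqslant\theta^jP_{\max}$ at distance at least $jt$ from $w_0$. Hence $\frac12\leqslant tP_{\max}/(1-\theta)$, which proves \eqref{eq:mode}.

By the Kolmogorov--Rogozin inequality \cite{petrov}, $P_{\max}^2=\OO(1/(N+1))$, where $N$ is the number of chains with at least two elements. Every pair with $m_i=2\min L+1$ gives such a chain. Chernoff's bound, applied to the $A_i$, shows that $N$ is at least a positive constant times $n$ for all but an exponentially small fraction of the sequences. Also, $\E b=\OO(1)$, because the last run has length $a$ with probability $\lambda^a\PP(H_{n-a})/\PP(H_n)=\OO(\lambda^a)$.

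Multiplying \eqref{eq:mode} by the size of the class and summing, we see that $U(\bs S_L(n))$ exceeds the number of sequences of weight $\lfloor n/2\rfloor$ by $\OO(S_L(n)/n)$. By \eqref{eq:wtS} and Lemma~\ref{lem:lower}, $U(\bs S_L(n))$ is of order at least $S_L(n)/\sqrt n$, and (a) follows.

(b) We first bound $W(\bs S_L(n))$. Let $q(w)=\sum_i\PP(T_i=w)^2$. By \eqref{eq:W} and Chebyshev's inequality, the terms with $|i-w/\mu|>c\sqrt w$ contribute $\OO(c^{-2}w^{-1/2})$. Summing \eqref{eq:llt} squared over the other terms and letting $c\to\infty$, we get $q(w)\sim1/(2\nu\sqrt{\pi\mu w})$. Counting the runs of $1$'s and of $0$'s separately, we find that the number of sequences of weight $w$ is
\begin{multline*}
 \lambda^{-n}\sum_{|i-j|\leqslant1}(2-|i-j|)\,\PP(T_i=w)\,\PP(T_j=n-w)\\
 \leqslant2\lambda^{-n}\big(q(w)+q(n-w)\big).
\end{multline*}
By \eqref{eq:wtS}, the weights with $|w-n/2|>n^{0.8}$ can be ignored. Since $S_L(n)\sim2\lambda^{-n}/\mu$, we obtain
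\begin{equation}
\label{eq:WS}
 W(\bs S_L(n))\lesssim\frac{S_L(n)}{\sqrt{2\pi n\nu^2/(4\mu)}} .
\end{equation}

Let $I$ be the maximal interval in $L$ containing $\min L$. Let $G$ be the number of runs of $1$'s with length in $I$, minus the number of runs of $0$'s with length in $I$. Put $F=\wt+\epsilon G$, where $0<\epsilon\leqslant1/8$, and consider $\bs x<\bs y$ in $\bs S_L(n)$ differing in $t$ positions.

Suppose that $t=1$. Neither sequence has a run of length $1$, so $\bs y$ is obtained by moving one boundary of $\bs x$ by one position. Since $\max I+1\notin L$, no runlength enters or leaves $I$, and $F(\bs y)=F(\bs x)+1$. Suppose that $t\geqslant2$. Flipping one bit of any binary sequence changes $G$ by at most $4$, so $F(\bs y)-F(\bs x)\geqslant t(1-4\epsilon)\geqslant1$. Lemma~\ref{lem:lower} therefore applies to $F$.

By the alternating form of Lemma~\ref{lem:clt}, $F-n/2\leadsto\Nor(v)$, where
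\[
 v=\frac1\mu\operatorname{Var}\big(A/2+\epsilon\,\mathbf 1_{\{A\in I\}}\big).
\]
As $I$ is a proper initial segment of $L$, the variables $A$ and $\mathbf 1_{\{A\in I\}}$ have negative covariance. Thus $0<v<\nu^2/(4\mu)$ for small $\epsilon$, and comparison with \eqref{eq:WS} proves (b).
\end{IEEEproof}

\end{document}
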